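# A SHORT PROOF OF BROOKS'S TAIL BOUND FOR LOG-CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

Brooks (1998) gave a closed-form, derivative-free bound on the mass of a log-concave density outside the convex hull of finitely many points. We derive this bound, in every dimension, from two applications of concavity and one identity for convolutions of exponentials. The bound is built from planes through a point above the interior of the hull. It requires the planes used in the tails to slope downwards, as does the original proof. We also correct the signs of the published coefficients and show how to evaluate the bound when coefficients coincide.

*AMS subject classifications.* Primary 65C05; secondary 60E15, 52A41.

*Key words and phrases.* Convex hull, convolution, log-concavity, Markov chain Monte Carlo, tail probability.

## 1. Introduction.

A Markov chain Monte Carlo run says little about regions that it has never visited. It is therefore useful to know how much of the target distribution lies outside the convex hull of the output; see Cowles and Carlin (1996) for the wider problem of assessing such runs. This mass can be bounded without knowing the normalizing constant when the target belongs to the following class.

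DEFINITION 1. A density $\pi\propto f=e^h$ on $\mathbb R^n$ is *log-concave* if $h\colon\mathbb R^n\to[-\infty,\infty)$ is concave.

Brooks (1998) bounds $h$ by planes, from below inside the hull and from above outside it, and integrates the resulting exponentials. The outcome is his main result, Theorem 3, which treats a simplex, and its Corollary 1, which treats a general hull. The upper planes are justified in two dimensions by four lemmas and a comparison with a tangent plane, and higher dimensions are left as an extension. Two further lemmas evaluate the integrals, one of them by a long inductive calculation. We know of no later proof of the theorem.

The proof given here rests on two observations. First, the upper bound can be checked on each ray from the interior point separately, and on a ray it is the definition of concavity. No derivatives, tangent planes or normal vectors are needed. Second, both integrals are obtained from one convolution of exponentials, whose coefficients can be read off by symmetry.

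The ingredients are classical, and our contribution is only the shorter route to the theorem. Extended chords were used as upper bounds by Gilks (1992), and the one-dimensional inequality is also Brooks's Lemma A.1. Comparison with an exponential along rays is standard for log-concave functions; see, for example, Lovász and Vempala (2007). The division into cones is Brooks's own, and Leydold (1998) uses a similar division with tangent planes. The convolution formula is that of the hypoexponential density [Feller (1971), Chapter I, Problem 12], and the use of symmetry to identify its coefficients is adapted from Ross (2010, Chapter 5). For its relation to divided differences and to integrals over a simplex, see Levy (2021) and Baldoni et al. (2011, Corollary 12). We prove everything that we use.

Section 2 treats one dimension and Section 3 gives the bounding planes in general dimensions. Section 4 states the theorem and explains where the published statement needs correction. Section 5 gives two examples. The integration is carried out in the Appendix.

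## 2. The bounds in one dimension.

Let $b=h(x_0)$ be finite, and let $x=x_0+t(y-x_0)$ with $t>1$. Then $y=(1-1/t)x_0+x/t$, so concavity gives $h(y)\ge(1-1/t)b+h(x)/t$. That is,

$$
h(x)-b\le t\,[h(y)-b]. \tag{1}
$$

Thus the chord from $x_0$ to $y$, which lies below $h$ between these points, lies above $h$ beyond $y$. If $a=h(y)-b$ is finite and negative, the mass of $f$ between $x_0$ and $y$ is at least, and the mass beyond $y$ is at most,

$$
|y-x_0|\,e^b\,\frac{e^a-1}{a}\qquad\text{and}\qquad -|y-x_0|\,e^b\,\frac{e^a}{a},
$$

respectively. Since (1) involves only three points on a line, it holds unchanged in $\mathbb R^n$.

## 3. The bounds in general dimensions.

Let $R\subset\mathbb R^n$ be the convex hull of points $\mathbf x_1,\dots,\mathbf x_p$ at which $h$ is finite, and let $\mathbf x_0$ be an interior point of $R$. Divide the boundary of $R$ into nonoverlapping $(n-1)$-dimensional simplices $F_1,\dots,F_d$, which we call faces. The face $F_i$ has $n$ vertices $\mathbf x_j$, $j\in\gamma_i$. If $R$ is a simplex, then $p=d=n+1$ and $\gamma_i$ consists of all indices other than $i$.

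Every ray from $\mathbf x_0$ meets the boundary of $R$ exactly once. Hence the $d$ cones with general point

$$
\mathbf x=\mathbf x_0+\sum_{j\in\gamma_i}\lambda_j(\mathbf x_j-\mathbf x_0),\qquad \lambda_j\ge0, \tag{2}
$$

cover $\mathbb R^n$ and overlap only in null sets. The point (2) belongs to $R$ exactly when $t=\sum_j\lambda_j\le1$. The Jacobian of (2) is $|\mathbf J_i|>0$, the absolute determinant of the vectors $\mathbf x_j-\mathbf x_0$, $j\in\gamma_i$.

We describe a plane through $(\mathbf x_0,b)$, where $b=h(\mathbf x_0)$, by its heights above $b$ at the vertices of $F_i$. For the lower plane these heights are

$$
a_{ij}=h(\mathbf x_j)-b,\qquad j\in\gamma_i.
$$

For the upper plane we allow any real numbers $a^*_{ij}$ for which the plane dominates $h$ on the face itself:

$$
h\Big(\sum_{j\in\gamma_i}w_j\mathbf x_j\Big)-b\le\sum_{j\in\gamma_i}w_ja^*_{ij}\qquad\text{whenever } w_j\ge0,\ \sum_j w_j=1. \tag{3}
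$$

LEMMA 1. *At the point* (2),

$$
h(\mathbf x)\ge b+\sum_ja_{ij}\lambda_j\quad\text{if }t\le1,
\qquad
h(\mathbf x)\le b+\sum_ja^*_{ij}\lambda_j\quad\text{if }t>1.
$$

PROOF. If $t\le1$, apply concavity to the convex combination $\mathbf x=(1-t)\mathbf x_0+\sum_j\lambda_j\mathbf x_j$. If $t>1$, apply (1) with $\mathbf y=\sum_j(\lambda_j/t)\mathbf x_j$, and then (3). □

Brooks's upper plane, which he calls the *tilted plane*, is defined by a point $\mathbf x_i^*$ that maximizes $h$, either over $F_i$ (his Section 4.1) or over the hyperplane containing $F_i$ (his Section 4.2). It passes through $(\mathbf x_0,b)$ and has constant height $h(\mathbf x_i^*)$ over that hyperplane. Its coefficients are therefore

$$
a^*_{ij}=h(\mathbf x_i^*)-b\qquad\text{for all }j\in\gamma_i, \tag{4}
$$

and (3) holds under either definition.

When the maximum is taken over the hyperplane, (1) applies with $h(\mathbf y)\le h(\mathbf x_i^*)$ for every $\mathbf y$ in that hyperplane. The tilted plane then dominates $h$ on the whole half-space beyond the face. This recovers Brooks's Theorems 1 and 2, although we shall not need them.

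## 4. A closed-form bound on the tail volume.

Write

$$
M=\int_Rf,\qquad T=\int_{R^c}f,\qquad P=\frac{T}{T+M},
$$

so that $P$ is the probability under $\pi$ of falling outside the hull.

THEOREM 1. *Let $\pi$ be log-concave, and let $R$, $\mathbf x_0$ and $a_{ij}$ be as in Section* 3. *Then $M\ge L=\sum_{i=1}^dL_i$, where*

$$
L_i=|\mathbf J_i|\,e^b\left(\sum_{j\in\gamma_i}\frac{\exp(a_{ij})}{a_{ij}\prod_{k\in\gamma_i,\,k\ne j}(a_{ij}-a_{ik})}+\frac{(-1)^n}{\prod_{j\in\gamma_i}a_{ij}}\right). \tag{5}
$$

*If the $a^*_{ij}$ satisfy* (3) *and are negative, then also $T\le U=\sum_{i=1}^dU_i$, where*

$$
U_i=-|\mathbf J_i|\,e^b\sum_{j\in\gamma_i}\frac{\exp(a^*_{ij})}{a^*_{ij}\prod_{k\in\gamma_i,\,k\ne j}(a^*_{ij}-a^*_{ik})}, \tag{6}
$$

*and*

$$
P\le P_b=\frac{U}{U+L}.
$$

*Where a denominator vanishes,* (5) *and* (6) *are to be read as their limits, which exist.*

For the tilted planes the limit takes a simple form.

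COROLLARY 1. *If $h\le b-\delta_i$ on $F_i$, with $\delta_i>0$ for each $i$, then Theorem* 1 *holds with*

$$
U_i=|\mathbf J_i|\,\frac{e^{\,b-\delta_i}}{\delta_i^{\,n}}\sum_{r=0}^{n-1}\frac{\delta_i^{\,r}}{r!}. \tag{7}
$$

Both proofs are given in the Appendix.

With the choice (4), Theorem 1 is Brooks's Theorem 3 when $R$ is a simplex, and his Corollary 1 for a general hull. The statements as printed need the following three repairs.

1. *Signs.* The plane through $(\mathbf x_0,b)$ with normal $(\mathbf n,N)$ has height $b+(\mathbf x_0-\mathbf x)\cdot\mathbf n/N$ at $\mathbf x$. The printed $a_{ij}$ and $a^*_{ij}$ are thus the negatives of the heights they are meant to represent. Taken literally, for $f(x)=e^{-|x|}$, $x_0=0$ and $R=[-1,1]$, they give $L=2(e-1)$, which exceeds the total mass $2$, and $U=-2e$.

2. *Equal coefficients.* By (4), the $a^*_{ij}$ of a tilted plane all coincide. For $n\ge2$, the printed formula (6) therefore always has vanishing denominators. Its limiting value is (7), with $\delta_i=b-h(\mathbf x_i^*)$.

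3. *Downward slope.* The condition $a^*_{ij}<0$ is a hypothesis of Brooks's Lemma A.5, on which his proof relies, but it is omitted from his theorem. It holds for (4) if $\mathbf x_0$ is the unique mode. If it fails for a tilted plane, the integral that $U_i$ represents is infinite and the method gives only $P\le1$. Example 2 shows that the closed form can then be false.

## 5. Two examples.

EXAMPLE 1. *The bound is attained for every hull.* Regard $t=\sum_j\lambda_j$ in (2) as a function $t(\mathbf x)$. It is the gauge of $R$ about $\mathbf x_0$, and so is convex. Take $h=b-\delta t$ with $\delta>0$, and $a^*_{ij}=a_{ij}=-\delta$. Both inequalities of Lemma 1 are then equalities. Hence $M=L$, $T=U$ and

$$
P=P_b=e^{-\delta}\sum_{r=0}^{n-1}\frac{\delta^r}{r!}.
$$

EXAMPLE 2. *The slope condition cannot be dropped.* Take $h(\mathbf x)=-|\mathbf x|^2/2$ in the plane. Let $\mathbf x_0=(0,2)$, and let $R$ be the triangle with vertices $(-10,-1)$, $(10,-1)$ and $(0,10)$. Here $b=-2$ exceeds the value of $h$ at each vertex, as Brooks requires. On the lower edge, however, $h$ reaches $-1/2$, so that (4) gives $\delta_i=-3/2$. For this edge, (7) equals $-\tfrac{40}{3}e^{3/2}e^b$, while each of the other two edges contributes less than $10^{-8}e^b$. The closed form for $U$ is thus negative and cannot bound $T$.

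## 6. Discussion.

The saving over the original argument comes from asking less of the upper plane. It has to dominate $h$ only in its own cone, and by (1) it does so beyond the face as soon as it does so on the face. For the same reason, the maximization need not be exact: any certified upper bound for $h$ on $F_i$ that is smaller than $b$ may be used in Corollary 1. The number of terms is still the number of faces, so the computational limits that Brooks reports in high dimensions remain.

## APPENDIX

**Proofs of the results of Section 4.** For $t>0$, write $e_a(t)=e^{at}$ and $(\phi*\psi)(t)=\int_0^t\phi(s)\psi(t-s)\,ds$.

LEMMA A.1. *For distinct real numbers $a_1,\dots,a_m$,*

$$
e_{a_1}*\cdots*e_{a_m}=\sum_{j=1}^m\frac{e_{a_j}}{\prod_{k\ne j}(a_j-a_k)}.
$$

PROOF. Direct integration gives $e_a*e_c=(e_a-e_c)/(a-c)$ for $a\ne c$. Start from $e_{a_j}$ and convolve with the other factors one at a time. At each stage we have a linear combination of the exponentials used so far, and convolving with $e_{a_k}$ divides the coefficient of $e_{a_j}$ by $a_j-a_k$. The final coefficient of $e_{a_j}$ is therefore as stated. Since the order of the factors is immaterial and the exponentials are linearly independent, this holds for every $j$ at once. □

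PROOF OF THEOREM 1. Apply Lemma 1 in each cone and change variables by (2). With $\mathbf a_i=(a_{ij})_{j\in\gamma_i}$ and $\mathbf a_i^*=(a^*_{ij})_{j\in\gamma_i}$, we obtain

$$
M\ge\sum_{i=1}^d|\mathbf J_i|\,e^b\int_{t\le1}e^{\mathbf a_i\cdot\boldsymbol\lambda}\,d\boldsymbol\lambda,
\qquad
T\le\sum_{i=1}^d|\mathbf J_i|\,e^b\int_{t>1}e^{\mathbf a^*_i\cdot\boldsymbol\lambda}\,d\boldsymbol\lambda,
$$

where $\boldsymbol\lambda$ ranges over $[0,\infty)^n$ and $t=\sum_j\lambda_j$.

To evaluate these integrals for a vector $\mathbf a=(a_1,\dots,a_n)$, use $t$ as a variable in place of $\lambda_n$. Integrating $e^{\mathbf a\cdot\boldsymbol\lambda}$ over the other variables gives $\phi(t)$, where $\phi=e_{a_1}*\cdots*e_{a_n}$, by the definition of convolution. If the $a_j$ are distinct and nonzero, Lemma A.1 with the extra exponent $0$ gives

$$
\int_0^1\phi(t)\,dt=(e_0*\phi)(1)=\sum_j\frac{e^{a_j}}{a_j\prod_{k\ne j}(a_j-a_k)}+\frac{(-1)^n}{\prod_ja_j}.
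$$

If they are distinct and negative, integrating Lemma A.1 term by term gives

$$
\int_1^\infty\phi(t)\,dt=-\sum_j\frac{e^{a_j}}{a_j\prod_{k\ne j}(a_j-a_k)}.
$$

These are (5) and (6). By dominated convergence, the two integrals over $\boldsymbol\lambda$ are continuous in $\mathbf a$, on $\mathbb R^n$ and $(-\infty,0)^n$ respectively. This covers the cases in which a denominator vanishes. Finally, $T/(T+M)$ increases with $T$ and decreases with $M$, and $L>0$, so $P\le U/(U+L)$. □

PROOF OF COROLLARY 1. Condition (3) holds with every $a^*_{ij}$ equal to $-\delta_i$. In the preceding proof we then have

$$
\phi(t)=e^{-\delta_it}\,(e_0*\cdots*e_0)(t)=e^{-\delta_it}\,\frac{t^{n-1}}{(n-1)!},
$$

and integration by parts over $(1,\infty)$ gives (7). □
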